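# On Angular Speed Estimation of Rigid Bodies with Unbounded Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** The angular speed observer of Ferrante and Besançon is studied without assuming that the speed is bounded. Attitude, torque, and inertia are supposed to be known exactly. For every continuous positive definite gain, global asymptotic stability is shown to follow from the divergence of an integral that couples the gain with a growth bound on the angular momentum. For nondecreasing bounds, and gains satisfying a sector condition near the origin, this condition is also necessary. In particular, a linear gain handles all motions with momentum at most $(1+t)^\beta$ if and only if $\beta\le 1/2$, and it fails under every nonzero torque that is constant in the inertial frame. The nondecreasing bounds that can be handled by Hölder gains, and by continuous gains, are determined exactly. Finally, changing one factor in the observer gives global asymptotic stability uniformly over all motions.

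## I. Introduction

### A. Background

Reconstructing the angular speed of a rigid body from its attitude is a classical way of dispensing with gyroscopes. A quaternion-based observer is given in [1], and an almost globally convergent one on $\mathrm{SO}(3)$ in [2]. Global exponential convergence is obtained in [3] by hybrid switching, for bounded speed, and in [4] by a continuous observer tuned from a known speed bound. In [5], another observer, driven by vector measurements, is shown to be globally exponentially stable without prior information on the speed. A related design for gyro bias estimation, again for bounded speed, can be found in [6].

Ferrante and Besançon [7] introduced a particularly simple observer on $\mathbb R^{3\times3}\times\mathbb R^3$, which has a nonlinear gain and needs no tuning condition beyond positive definiteness. Their main result, [7, Theorem 1], gives global asymptotic stability when the angular momentum stays in a compact set and the torque is bounded and Lipschitz. Its proof uses an invariance principle. It therefore gives no rate, and it does not show whether boundedness is needed.

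### B. Contributions and outline of the paper

Our main result, Theorem 1, replaces the hypotheses of [7, Theorem 1] on the motion by an integral test on the growth of the momentum. The test is sufficient for all the gains allowed in [7] and all locally integrable torques. For gains obeying a sector condition, called *regular* below, it is also necessary in two senses: for the class of motions under a nondecreasing bound, and for each single motion in a family that includes all polynomial torques. To our knowledge, no exact condition of this kind was available for this observer.

Three further conclusions are drawn.

- A regular gain works for all bounded torques exactly when it is *not* Dini continuous at the origin.
- Linear gains give global exponential convergence for bounded speed, an extension left open in [7]. The rate we obtain has the optimal order in the speed bound.
- Under a nondecreasing momentum bound $w$, some $p$-Hölder gain works exactly when $\int w^{-1-p}=\infty$, and some continuous gain works exactly when $\int w^{-1}=\infty$.

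Thus no choice of gain removes the restriction on the speed. We show that a change in the prediction term does remove it, with the same states and the same freedom in the gains.

The Lyapunov function is that of [7]. Estimating its decrease on short windows goes back to Morgan and Narendra [8]. Divergent series over windows of variable length are used in [9] for damped oscillators and in [10] for gradient estimators. The converse results rest on a fact specific to the mechanics: an error parallel to the momentum enters the error dynamics through the derivative of a bounded signal.

Section II states the problem and Section III analyzes the observer. Section IV presents the modified observer. Section V treats planar rotations, and Section VI gives examples.

### C. Notation and Preliminaries

The symbols $\langle\cdot,\cdot\rangle$ and $|\cdot|$ denote the Euclidean inner product and norm (Frobenius for matrices). For a linear map $B$, $\|B\|$ is its induced norm and $B^*$ its adjoint. The set of symmetric positive definite $3\times3$ matrices is $\mathbb S^3_+$. We write $[x]_\times v=x\times v$, and $\operatorname{vec}$ is the inverse of $x\mapsto[x]_\times$. Relations involving derivatives hold almost everywhere. The following identities are standard.

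**Property 1.** For $x\in\mathbb R^3$, $X\in\mathbb R^{3\times3}$, and $R\in\mathrm{SO}(3)$,
$$|[x]_\times|=\sqrt2|x|,\qquad \|[x]_\times\|=|x|,\qquad R[x]_\times R^\top=[Rx]_\times,$$
$$\langle X,[x]_\times R\rangle=x^\top\operatorname{vec}(XR^\top-RX^\top),\qquad \langle X,X[x]_\times\rangle=0.$$

### D. Preliminaries on Nonlinear Gains

A map $\Gamma:\mathbb R^{3\times3}\to\mathbb R^{3\times3}$ is an *admissible gain* if it is continuous, $\Gamma(0)=0$, and $\langle\Gamma(X),X\rangle>0$ for $X\ne0$. These are the gains of [7, Theorem 1]. For $s\ge0$, let
$$
\begin{aligned}
g(s)&:=\max\{|\Gamma(X)|:|X|\le s\},\\
\psi(s)&:=\min\{\langle\Gamma(X),X\rangle:\min(s,1)\le|X|\le1\},\\
h(s)&:=\max\{s|\Gamma(X)|-\langle\Gamma(X),X\rangle:|X|\le1\}.
\end{aligned}
$$
These functions are nondecreasing, positive for $s>0$, and tend to zero with $s$. Moreover,
$$\psi(s)\le g(1)s,\qquad h(s)\le g(1)s.\tag{1}$$

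**Definition 1.** An admissible gain is *regular* if, for some $a\in(0,1]$,
$$\langle\Gamma(X),X\rangle\ge a|X|\,g(|X|)\qquad\text{whenever }|X|\le1.\tag{2}$$
It is *of linear type* if, for some $\gamma_1,\gamma_2>0$ and all $X$, one has $\langle\Gamma(X),X\rangle\ge\gamma_1|X|^2$ and $|\Gamma(X)|\le\gamma_2|X|$.

Gains of linear type are regular. So are admissible radial gains $\chi(|X|)X/|X|$ with $\chi$ nondecreasing, for which $g=\chi$.

**Property 2.** If $\Gamma$ is regular and $s\in[0,1]$, then
$$h(as)\le a\,s\,g(s)\le\psi(s)\le s\,g(s).$$

*Proof.* The last two inequalities follow from (2) and the Cauchy–Schwarz inequality. For the first, if $|X|\le1$ then
$$as|\Gamma(X)|-\langle\Gamma(X),X\rangle\le a\,g(|X|)(s-|X|)\le a\,s\,g(s).\qquad\blacksquare$$

## II. Problem Statement and Solution Outline

Let $R\in\mathrm{SO}(3)$ be the attitude of a body with inertia $J_0\in\mathbb S^3_+$. Its angular momentum $q$, angular speed $\omega$, and torque $u$, all in the inertial frame, satisfy
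$$\dot R=[\omega]_\times R,\qquad\dot q=u,\qquad\omega=Aq,\qquad A:=RJ_0^{-1}R^\top.\tag{3}$$
A *motion* is a solution of (3) on $[0,\infty)$ with $u$ locally integrable. The norms $|q|$ and $|\omega|$ are comparable, so a growth bound on one is a growth bound on the other.

With $X:=R-\widehat R$, the observer of [7] is
$$
\begin{aligned}
\dot{\widehat R}&=R[R^\top\hat\omega]_\times+\Gamma(X),\\
\dot{\hat q}&=u+KA\operatorname{vec}(XR^\top-RX^\top),\qquad\hat\omega=A\hat q.
\end{aligned}\tag{4}
$$
Throughout, $K\in\mathbb S^3_+$ is arbitrary and $\Gamma$ is admissible. Let $y:=K^{-1/2}(q-\hat q)$ and $e:=(X,y)$. The norms $|y|$ and $|\omega-\hat\omega|$ are comparable. Define
$$B(t)y:=[AK^{1/2}y]_\times R=R[J_0^{-1}R^\top K^{1/2}y]_\times.$$
By Property 1, $B^*X=K^{1/2}A\operatorname{vec}(XR^\top-RX^\top)$. Hence the error dynamics are
$$\dot X=By-\Gamma(X),\qquad\dot y=-B^*X.\tag{5}$$

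**Lemma 1.** *There are constants $b_0,b_1,\ell>0$, depending only on $J_0$ and $K$, such that along every motion*
$$b_0|y|\le|By|\le b_1|y|,\qquad\|\dot B\|\le\ell|q|,\tag{6}$$
$$\dot R=BK^{-1/2}q,\qquad B^*Z=0\ \text{ whenever }ZR^\top\text{ is symmetric}.\tag{7}$$
*Solutions of (5) exist from every initial condition and extend to all later times. Along them, $V:=|e|^2/2$ satisfies*
$$\dot V=-\langle\Gamma(X),X\rangle.\tag{8}$$

*Proof.* Take $b_0=\sqrt{2\lambda_{\min}(K)}/\lambda_{\max}(J_0)$ and $b_1=\sqrt{2\lambda_{\max}(K)}/\lambda_{\min}(J_0)$. Differentiating the second expression for $B$ gives $\|\dot B\|\le2b_1\|\dot R\|=2b_1|\omega|$. So (6) holds with $\ell=2b_1/\lambda_{\min}(J_0)$. Relations (7) follow from the expressions for $B$ and $B^*$.

Identity (8), which is due to [7], follows from (5). Peano's theorem gives local solutions, and (8) rules out finite escape. ∎

By (8), $|e|$ is nonincreasing, so the origin of (5) is uniformly stable. Global asymptotic stability thus reduces to the following property.

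**Definition 2.** The observer *converges along a motion* if, for each $t_0\ge0$, every solution of (5) starting at time $t_0$ tends to zero.

Next we describe the growth bounds and the motions to be considered.

**Definition 3.** An *envelope* is a locally absolutely continuous function $w:[0,\infty)\to[1,\infty)$ such that
$$\Big|\frac{d}{dt}\frac1{w}\Big|\le M+f(t)\tag{9}$$
for some constant $M\ge0$ and some integrable $f\ge0$. A motion is *dominated by $w$* if $|q(t)|\le w(t)$ for all $t\ge0$.

If $w$ is nondecreasing, then (9) holds automatically, with $M=0$ and $\int f\le1$.

**Definition 4.** Given a motion, let
$$\mu:=\frac1{1+|q|},\qquad\nu:=\mu^2\big(|u|+|q\times u|\big).$$
The motion is *tame* if $\int_0^\infty\nu\,dt<\infty$.

Since $\nu\le\mu|u|$, integrable torques give tame motions. So do polynomial torques, constant ones included: if $q$ has degree $n\ge1$, then $q\times\dot q$ has degree at most $2n-2$.

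Let $u_\perp$ be the component of $u$ orthogonal to $q$. Then $\frac d{dt}(\mu q)=\mu^2(u+|q|u_\perp)$, and therefore
$$|\dot\mu|\le\mu^2|u|\le\nu,\qquad\Big|\frac d{dt}(\mu q)\Big|\le\nu.\tag{10}$$
In particular, $1+|q|$ is an envelope whenever the motion is tame or the torque is bounded.

The problem is to decide along which motions the observer converges. For sufficiency, we bound from below the decrease of $V$ while the body turns through a small angle. For necessity, we use (7) to build an approximate solution of (5) that does not decay.

## III. Analysis of the Observer

### A. Convergence criterion

Two lemmas precede the main result. The first is stated in a form that also serves in Section IV.

**Lemma 2.** *Let $0<r\le\rho$, $\eta\ge0$, and $I=[t_1,t_1+\tau]$ with $0<\tau\le1$. Let $\mathcal C(t):\mathbb R^3\to\mathbb R^{3\times3}$ be linear maps, continuous in $t$, such that $\|\mathcal C\|\le b_1$ and*
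$$\Big|\int_I\mathcal C(t)v\,dt\Big|\ge\frac{b_0\tau}2|v|\qquad\forall v\in\mathbb R^3.\tag{11}$$
*Let $(E,y)$ be absolutely continuous on $I$, with norm at most $\rho$ on $I$ and at least $r$ at $t_1$. Suppose that*
$$|\dot E-\mathcal Cy|\le g(|E|)+\eta|E|,\qquad|\dot y|\le b_1|E|.$$
*Choose $\theta\in(0,r/2]$ and $L$ such that*
$$(2+b_1^2+\eta)\theta+g(\theta)\le\frac{b_0r}4,\qquad L\ge(b_1+\eta)\rho+g(\rho).\tag{12}$$
*Then $|E|\ge\theta\tau/2$ on a subinterval of $I$ of length $\theta\tau/(2L)$.*

*Proof.* Suppose that $|E|<\theta\tau$ throughout $I$. Then $|y(t_1)|\ge r/2$, and $|y(t)-y(t_1)|\le b_1\theta$ on $I$. Integrating $\dot E$ and using (11) and (12) gives
$$2\theta\tau>|E(t_1+\tau)-E(t_1)|\ge\tau\Big(\frac{b_0r}4-b_1^2\theta-g(\theta)-\eta\theta\Big)\ge2\theta\tau,$$
a contradiction. Hence $|E(t^\star)|\ge\theta\tau$ for some $t^\star\in I$.

The function $E$ is $L$-Lipschitz, so $|E|\ge\theta\tau/2$ within distance $\theta\tau/(2L)$ of $t^\star$. By (12), $\theta\le L$, so this distance is at most $\tau/2$. Thus $I$ contains an interval of that length on one side of $t^\star$. ∎

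The second lemma provides the approximate solution. Define $m_0,m_1>0$ by
$$m_0^2:=\tfrac12\min\{3,1/\lambda_{\max}(K)\},\qquad m_1^2:=3+1/\lambda_{\min}(K).$$

**Lemma 3.** *Given a motion and $c\in(0,1/m_1]$, let $z:=c\mu\,(R,K^{-1/2}q)$. Then $cm_0\le|z|\le cm_1$. Every solution of (5) with $e(t_0)=z(t_0)$ satisfies, for $t\ge t_0$,*
$$|e(t)-z(t)|\le2cm_1\int_{t_0}^t\nu\,ds+\Big(2\int_{t_0}^th(\sqrt3\,c\mu)\,ds\Big)^{1/2}.\tag{13}$$

*Proof.* The bounds on $|z|$ follow from $|R|^2=3$ and $\frac12\le\mu^2(1+|q|^2)\le1$. In particular, $|X|\le|e(t_0)|\le1$ for $t\ge t_0$.

The operator $\mathcal S(X,y):=(By,-B^*X)$ is skew-adjoint, and $\dot e=\mathcal Se-(\Gamma(X),0)$. By (7),
$$\dot z=\mathcal Sz+c\Big(\dot\mu R,\;K^{-1/2}\frac d{dt}(\mu q)\Big).$$
By (10), the last term has norm at most $cm_1\nu$. Hence $d:=e-z$ satisfies
$$\frac{d}{dt}\frac{|d|^2}2\le-\langle X-c\mu R,\Gamma(X)\rangle+cm_1\nu|d|\le h(\sqrt3\,c\mu)+cm_1\nu|d|.$$
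Let $\bar d$ be the maximum of $|d|$ on $[t_0,t]$. Integration gives
$$\bar d^{\,2}\le2\int_{t_0}^th(\sqrt3\,c\mu)\,ds+2cm_1\bar d\int_{t_0}^t\nu\,ds.$$
Solving this quadratic inequality yields (13). ∎

**Theorem 1.** *Let $\Gamma$ be admissible and $K\in\mathbb S^3_+$. For an envelope $w$, consider the condition*
$$\int_0^\infty\psi\Big(\frac c{w(t)}\Big)dt=\infty\qquad\forall c>0.\tag{14}$$

*(i) If (14) holds, the observer converges along every motion dominated by $w$. Moreover, given $t_0\ge0$ and $0<r\le\rho$, there is $T$, common to all these motions, such that $|e(t_0)|\le\rho$ implies $|e(t)|\le r$ for $t\ge t_0+T$.*

*(ii) Let $\Gamma$ be regular. The observer converges along a given tame motion if and only if (14) holds with $w=1+|q|$. Otherwise, some solution satisfies $\liminf_{t\to\infty}|\omega-\hat\omega|>0$.*

*(iii) Let $\Gamma$ be regular and $w$ nondecreasing. The observer converges along every motion dominated by $w$ if and only if (14) holds.*

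*Proof.* (i) We may take $\rho\ge1$. Let $\delta:=\min\{1,b_0/(2\ell)\}$. Starting from $t_0$, define windows $I_k=[t_k,t_{k+1}]$ by
$$\int_{I_k}w\,dt=\delta.$$
Their lengths $\tau_k$ are at most one, and $t_k\to\infty$. The windows do not depend on the motion. By (6), $\|B(t)-B(t_k)\|\le b_0/2$ on $I_k$, so (11) holds on $I_k$ with $\mathcal C=B$.

Fix $\theta$ and $L$ as in Lemma 2, with $\eta=0$. Decrease $\theta$ so that $\theta\le1$ and $\psi(\theta)\le\min_{1\le|X|\le\rho}\langle\Gamma(X),X\rangle$. Then $\langle\Gamma(X),X\rangle\ge\psi(s)$ whenever $s\le\theta$ and $s\le|X|\le\rho$. Lemma 2 with $E=X$, together with (8), shows that
$$|e(t_k)|\ge r\quad\Longrightarrow\quad V(t_k)-V(t_{k+1})\ge\frac{\theta\tau_k}{2L}\,\psi\Big(\frac{\theta\tau_k}2\Big).\tag{15}$$

It remains to prove that these decrements have an infinite sum. By the mean value theorem, $1/w=\tau_k/\delta$ at some point of $I_k$. With $D:=M+1/\delta$ and $f_k:=\int_{I_k}f$, condition (9) gives
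$$\frac1w\le D\tau_k+f_k\qquad\text{on }I_k.\tag{16}$$
Take $c=\theta/(4D)$. By monotonicity of $\psi$ and (1),
$$\psi(c/w)\le\psi(2cD\tau_k)+\psi(2cf_k)\le\psi(\theta\tau_k/2)+2c\,g(1)f_k\qquad\text{on }I_k.$$
Integrating and summing,
$$\sum_k\tau_k\psi\Big(\frac{\theta\tau_k}2\Big)\ge\int_{t_0}^\infty\psi\Big(\frac cw\Big)dt-2c\,g(1)\int_0^\infty f\,dt=\infty.$$
Choose $n$ so that the first $n$ lower bounds in (15) add up to more than $\rho^2/2$. Since $|e|$ is nonincreasing and $V(t_0)\le\rho^2/2$, necessarily $|e(t_n)|<r$. This proves (i) with $T=t_n-t_0$.

(ii) Sufficiency follows from (i), because $1+|q|$ is an envelope. Conversely, let $\psi(c_0\mu)$ be integrable for some $c_0>0$, which we may take at most one. Set $c:=\min\{1/m_1,ac_0/\sqrt3\}$. By Property 2, $h(\sqrt3\,c\mu)\le\psi(c_0\mu)$.

Both integrands in (13) are therefore integrable on $[0,\infty)$. For $t_0$ large, a solution with $e(t_0)=z(t_0)$ satisfies $|e-z|\le cm_0/2$ for all $t\ge t_0$. By (10), $\mu$ has a limit, and this limit is zero because $\psi(c_0\mu)$ is integrable. So the first component of $z$ tends to zero, and $\liminf|y|\ge cm_0/2$.

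(iii) Sufficiency is (i). For necessity, take $q=(w-1)v$ with $v$ a fixed unit vector. This motion is dominated by $w$, and it is tame because $\nu=\dot w/w^2$. Since $1+|q|=w$, item (ii) applies. ∎

**Remark 1.** Constant envelopes always satisfy (14). Hence item (i) contains [7, Theorem 1], without its hypotheses on the torque. For regular gains, Property 2 turns (14) into
$$\int_0^\infty\frac1w\,g\Big(\frac cw\Big)dt=\infty\qquad\forall c\in(0,1].\tag{17}$$
For gains of linear type, this is $\int_0^\infty w^{-2}dt=\infty$.

**Remark 2.** The solution built in (ii) starts at a late time. If $\Gamma$ is linear, so is (5), and the initial errors for which $\omega-\hat\omega\to0$ form a proper subspace. The estimate then fails for almost every initial error, at every initial time.

### B. Bounded torques

A bounded torque allows the speed to grow linearly. The test then becomes a condition on the gain alone.

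**Corollary 1.** *Let $\Gamma$ be regular. If*
$$\int_0^1\frac{g(s)}s\,ds=\infty,\tag{18}$$
*the observer converges along every motion with bounded torque. If (18) fails, it converges along no motion with a nonzero constant torque.*

*Proof.* Condition (14) is unchanged when $w$ is replaced by a function lying between two positive multiples of $w$. For $w=1+t$, the substitution $s=c/(1+t)$ shows that (17) is equivalent to (18).

A motion with bounded torque is dominated by a multiple of $1+t$, so Theorem 1(i) gives the first claim. Under a nonzero constant torque, the motion is tame and $1+|q|$ is comparable to $1+t$. Theorem 1(ii) gives the second claim. ∎

The next result identifies the exact role of the boundedness assumption of [7].

**Proposition 1.** *Let $\Gamma$ be admissible, and consider a motion with bounded torque. The origin of (5) is globally asymptotically stable uniformly in the initial time if and only if $q$ is bounded.*

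*Proof.* If $q$ is bounded, take $w$ constant. All windows then have the same length, and (15) gives a time $T$ independent of $t_0$.

Let $q$ be unbounded and fix any $T>0$. Since $u$ is bounded, a suitable choice of $t_0$ makes $\mu$ as small as desired on $[t_0,t_0+T]$. Apply Lemma 3 with $c=1/m_1$, using $\nu\le\mu|u|$ and (1). This yields a solution with $|e(t_0)|\le1$ and $|e(t_0+T)|\ge m_0/(2m_1)$. ∎

### C. Convergence rates

**Proposition 2.** *Let $\Gamma$ be of linear type and let $w$ be an envelope. There are $C,\alpha>0$, depending only on $J_0,K,\gamma_1,\gamma_2,M$, and $\int f$, such that along every motion dominated by $w$,*
$$|e(t)|\le C\exp\Big(-\alpha\int_{t_0}^t\frac{ds}{w(s)^2}\Big)|e(t_0)|\qquad\forall t\ge t_0\ge0.\tag{19}$$
*One pair $(C,\alpha)$ serves for all nondecreasing envelopes. This last statement becomes false if $w^2$ is replaced by $w^p$ with $p<2$.*

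*Proof.* Use the windows of Theorem 1. If $e(t_k)\ne0$, apply Lemma 2 on $I_k$ with $r=\rho=|e(t_k)|$, $\eta=0$, $L=(b_1+\gamma_2)r$, and $\theta=\theta_0r$, where
$$\theta_0:=\min\Big\{\frac12,\frac{b_0}{4(2+b_1^2+\gamma_2)}\Big\}.$$
By (8),
$$V(t_{k+1})\le(1-\sigma\tau_k^3)V(t_k)\le\exp(-\sigma\tau_k^3)V(t_k),\qquad\sigma:=\frac{\gamma_1\theta_0^3}{4(b_1+\gamma_2)}.$$
From (16) and $w\ge1$ we get $w^{-2}\le2D^2\tau_k^2+2f_k$ on $I_k$. Hence, for $t\in I_n$,
$$\int_{t_0}^tw^{-2}ds\le2D^2\sum_{k<n}\tau_k^3+2\int_0^\infty f\,ds+1.$$
This proves (19) with $\alpha=\sigma/(4D^2)$ and $C=\exp(\alpha(1+2\int f))$. For nondecreasing envelopes, $M=0$ and $\int f\le1$.

For the last claim, take $u=0$ and $|q|\equiv w\equiv\Omega\ge1$. Then $\nu=0$, and $h(s)\le\gamma_2^2s^2/(4\gamma_1)$. Lemma 3 gives a nonzero solution with
$$|e(t)|\ge\frac{m_0}{2m_1}|e(0)|\qquad\text{at }t=\frac{\gamma_1m_0^2}{6\gamma_2^2}\,\Omega^2.$$
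An estimate with exponent $p<2$ would force $|e(t)|/|e(0)|\to0$ at this time as $\Omega\to\infty$. ∎

For constant $w$, estimate (19) is global exponential stability. However, a regular gain cannot combine exponential stability with (18).

**Proposition 3.** *Let $\Gamma$ be regular, and suppose that the origin of (5) is locally exponentially stable along some motion. Then $g(s)=O(s)$ as $s\to0$. Consequently, the observer converges along no motion with a nonzero constant torque.*

*Proof.* There is $T>0$ such that $|e(T)|\le|e(0)|/2$ for all small $e(0)$. For small $s>0$, start from $X(0)=0$ and $|y(0)|=r:=a\,g(s)/(2b_1)$. Whenever $|X|=s$, (2) gives
$$\frac d{dt}|X|\le b_1r-a\,g(s)<0.$$
Thus $|X|\le s$ at all times, and $r/2\ge|y(T)|\ge r-b_1Ts$. It follows that $g(s)\le4b_1^2Ts/a$. Corollary 1 completes the proof. ∎

### D. Limits of gain selection

We now determine what any gain, regular or not, can achieve. The following lemma is proved in the Appendix.

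**Lemma 4.** *Let $\Gamma$ be admissible and $\rho>0$, and let*
$$\varpi(s):=\max\{|\Gamma(X)-\Gamma(Y)|:|X|,|Y|\le\rho,\ |X-Y|\le s\}.$$
*If $w$ is a nondecreasing envelope with $\int_0^\infty w^{-1}\varpi(1/w)\,dt<\infty$, then the observer fails to converge along a rotation about a principal axis with $|q|=w$.*

**Theorem 2.** *Let $w$ be a nondecreasing envelope and $K\in\mathbb S^3_+$. Say that a gain handles $w$ if the observer converges along every motion dominated by $w$.*

*(i) Let $p\in(0,1]$. Some admissible gain that is $p$-Hölder near the origin handles $w$ if and only if $\int_0^\infty w^{-1-p}dt=\infty$.*

*(ii) Some admissible gain handles $w$ if and only if $\int_0^\infty w^{-1}dt=\infty$.*

*Proof.* Both necessity claims follow from Lemma 4. In case (i), $\varpi(s)=O(s^p)$ for $\rho$ small, and in case (ii), $\varpi$ is bounded. For sufficiency in (i), the $p$-Hölder gain $\Gamma(X)=|X|^{p-1}X$ is regular and satisfies (17).

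For sufficiency in (ii), we may assume that $w\to\infty$, since otherwise every admissible gain works. Let $H(t):=1+\int_0^tw^{-1}$, which tends to infinity. For $s>0$, define
$$\chi_0(s):=\sup\Big\{\frac1{H(t)}:t\ge0,\ w(t)^{-2}\le s\Big\},\qquad\chi(s):=\frac1s\int_s^{2s}\chi_0(\xi)\,d\xi.$$
The function $\chi_0$ is positive and nondecreasing, and it tends to zero with $s$. The function $\chi$ has the same properties, is continuous, and satisfies $\chi\ge\chi_0$. So $\Gamma(X):=\chi(|X|)X/|X|$, with $\Gamma(0):=0$, is regular and has $g=\chi$.

For each $c>0$ and all large $t$, we have $c/w\ge w^{-2}$, whence $g(c/w)\ge1/H$. Since $\int_0^\infty\dot H/H\,dt=\infty$, condition (17) holds. ∎

## IV. Angular Speed Estimation along Arbitrary Motions

By Theorem 2, arbitrary motions cannot be handled without changing the structure of (4). It is enough to replace the leading factor $R$ by $\widehat R$:
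$$\dot{\widehat R}=\widehat R[R^\top\hat\omega]_\times+\Gamma(X).\tag{20}$$
The equations for $\hat q$ and $\hat\omega$ are unchanged. Propagating the estimate in this way is familiar from the passive complementary filter [11] and from [4]. The point here is that, combined with the momentum equation of [7], it gives convergence bounds that do not depend on the motion.

**Theorem 3.** *Let $\Gamma$ be admissible and $K\in\mathbb S^3_+$, and use (20) in (4). Then $|e|$ is nonincreasing along every motion. For all $0<r\le\rho$ there is $T$, independent of the motion and of $t_0$, such that $|e(t_0)|\le\rho$ implies $|e(t)|\le r$ for $t\ge t_0+T$.*

*If $\Gamma$ is of linear type, there are $\alpha>0$ and constants $C(\rho)$, all independent of the motion, such that $|e(t_0)|\le\rho$ implies*
$$|e(t)|\le C(\rho)\exp(-\alpha(t-t_0))\,|e(t_0)|\qquad\forall t\ge t_0.$$

*Proof.* The first equation in (5) acquires the term $X[R^\top\hat\omega]_\times$, which is orthogonal to $X$. So (8) still holds, and solutions extend to all later times.

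Let $E:=XR^\top$ and $\tilde\omega:=\omega-\hat\omega=AK^{1/2}y$. Then $|E|=|X|$. Using $\dot R^\top=-[R^\top\omega]_\times R^\top$, we obtain
$$\dot E=[\tilde\omega]_\times-E[\tilde\omega]_\times-\Gamma(X)R^\top.$$
Set $\mathcal C(t)y:=[AK^{1/2}y]_\times$, so that $\|\mathcal C\|\le b_1$. On any interval $I$ of length one, $\int_IA\,dt$ is symmetric with eigenvalues at least $1/\lambda_{\max}(J_0)$. Hence (11) holds, however fast the body turns.

Since $|\tilde\omega|\le b_1\rho$, Lemma 2 applies with $\tau=1$ and $\eta=b_1\rho$. Over each unit interval that starts with $|e|\ge r$, the function $V$ therefore decreases by at least
$$\frac\theta{2L}\min\{\langle\Gamma(X),X\rangle:\theta/2\le|X|\le\rho\}>0.$$
This number is independent of the motion, which proves the first claim.

Now let $\Gamma$ be of linear type, and suppose that $0<r:=|e(t_1)|\le1$. Apply Lemma 2 with $\rho=r$, $\eta=b_1$, $L=(2b_1+\gamma_2)r$, and $\theta$ a small fixed multiple of $r$. As in Proposition 2, this gives $V(t_1+1)\le\exp(-2\alpha)V(t_1)$, where $\alpha>0$ depends only on $b_0,b_1,\gamma_1,\gamma_2$.

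By the first claim, $e$ enters the unit ball within a time $T(\rho)$. The estimate follows with $C(\rho)=\exp(\alpha(T(\rho)+1))$. ∎

**Remark 3.** The dependence of $C$ on $\rho$ cannot be removed for this observer. Take $u=0$ and start the observer at zero. Since $\frac d{dt}|\widehat R|\le\gamma_2(\sqrt3+|\widehat R|)$, for fixed $T$ the estimate $\hat q(T)$ is bounded independently of the motion. Hence $|e(T)|/|e(0)|\to1$ as $|q|\to\infty$.

## V. Angular Speed Estimation on $\mathrm{SO}(2)$

For planar rotations with unit inertia, let $S:=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. The plant is $\dot R=\omega SR$, $\dot\omega=u$. The planar observer of [7], with the torque included, is
$$\dot{\widehat R}=\hat\omega SR+\Gamma(X),\qquad\dot{\hat\omega}=u+\kappa\langle X,SR\rangle,\qquad\kappa>0.\tag{21}$$
Gains now act on $\mathbb R^{2\times2}$. In this setting the test decides convergence for each motion with bounded torque, tame or not.

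**Theorem 4.** *Let $\Gamma$ be regular, with $\liminf_{s\to0}g(s)/s>0$, and let $u$ be bounded. Then (21) converges along the motion if and only if (14) holds with $w=1+|\omega|$. For gains of linear type, this means that*
$$\int_0^\infty\frac{dt}{1+\omega(t)^2}=\infty.$$

*Proof.* With $y=(\omega-\hat\omega)/\sqrt\kappa$ and $By=\sqrt\kappa\,ySR$, the error obeys (5). Relations (6) and (7) hold with $q=\omega$, $K=\kappa$, and $b_0=b_1=\ell=\sqrt{2\kappa}$. Also, (10) holds with $\nu=\mu^2|u|$. The proofs of Lemmas 2 and 3 and of Theorem 1 therefore apply, with $|R|^2=2$ in place of $3$.

Since $u$ is bounded, $1+|\omega|$ is an envelope, which gives sufficiency. Conversely, let $\psi(c\mu)$ be integrable for some $c>0$, which we may take small. By Property 2 and the hypothesis on $g$, $\mu^2$ is integrable, and hence so is $\nu$. The motion is thus tame, and Theorem 1(ii) shows that the observer does not converge. ∎

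## VI. Examples

### A. Growth thresholds on $\mathrm{SO}(3)$

Let $w=(1+t)^\beta$ with $\beta\ge0$. The table follows from (17). It holds for every inertia and every $K$.

| Gain $\Gamma(X)$ in (4) | Handles $w$ if and only if |
|---|---|
| $\gamma X$, $\gamma>0$ | $\beta\le1/2$ |
| $\lvert X\rvert^{p-1}X$, $p>0$ | $\beta\le1/(1+p)$ |
| $X/\big(\lvert X\rvert\log(2+1/\lvert X\rvert)\big)$ | $\beta\le1$ |

By Theorem 2, no locally Lipschitz admissible gain improves on the first row, and no admissible gain improves on the third. The modified observer (20) converges for every $\beta$.

### B. Constant speed on $\mathrm{SO}(2)$

Take $\Gamma(X)=\gamma X$ and $\omega$ constant in (21). Write the component of $X$ in the span of $R$ and $SR$ as $x_1R+x_2SR$. The orthogonal component decays at rate $\gamma$, while
$$\dot x_1=\omega x_2-\gamma x_1,\qquad\dot x_2=\tilde\omega-\omega x_1-\gamma x_2,\qquad\dot{\tilde\omega}=-2\kappa x_2.$$
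The characteristic polynomial is $s((s+\gamma)^2+\omega^2)+2\kappa(s+\gamma)$. For the tuning $\gamma=40$, $\kappa=200$ of [7], the slowest decay rates at $\omega=0,10,100,1000$ are approximately $20$, $13$, $1.3$, and $0.016$. This agrees with the inverse square law of Proposition 2.

The planar version of (20) uses $\hat\omega\widehat RS$ in place of $\hat\omega SR$. The terms $\omega x_i$ then become $\tilde\omega x_i$ and drop out of the linearization, whose slowest eigenvalue is $-20$ at every speed.

## VII. Conclusion

The boundedness hypothesis in the convergence theorem of [7] was replaced by an integral test. For regular gains, the test is exact both for nondecreasing envelopes and for individual tame motions. We also determined which nondecreasing envelopes can be handled by Hölder and by continuous gains, and showed that changing one factor makes convergence uniform over all motions. An exact test for individual motions on $\mathrm{SO}(3)$ that are not tame remains open, as does the effect of measurement noise at unbounded speed.

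## Appendix

### Proof of Lemma 4

Let $v$ be a unit vector with $J_0v=jv$. Consider the motion
$$q=wv,\qquad R=\exp(\varphi[v]_\times),\qquad\varphi(t)=\frac1j\int_0^tw\,ds.$$
Put $\lambda:=1/w$. This function is nonincreasing. It tends to zero, because $\lambda\varpi(\lambda)$ is integrable and $\varpi$ is nondecreasing and positive on $(0,\infty)$. Define
$$N:=R-vv^\top=\cos\varphi\,(\mathbf I-vv^\top)+\sin\varphi\,[v]_\times.$$
Then $|N|=\sqrt2$, and $N$ changes sign when $\varphi$ increases by $\pi$. The matrix $NR^\top=\mathbf I-vv^\top$ is symmetric. With $\bar v:=K^{-1/2}v$, relations (7) give $B^*N=0$ and $\lambda\dot N=B\bar v$.

Take a solution of (5) with $X(t_0)=0$ and $y(t_0)=\rho\bar v/|\bar v|$. For $t\ge t_0$ we have $|e|\le\rho$, and $X$ is Lipschitz in time with constant $L:=b_1\rho+g(\rho)$. The function $P:=\lambda\langle X,N\rangle+\langle\bar v,y\rangle$ satisfies $P(t_0)=\rho|\bar v|$ and
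$$\dot P=\dot\lambda\langle X,N\rangle-\lambda\langle\Gamma(X),N\rangle.\tag{22}$$
The integral of the first term over $[t_0,t]$ is at most $\sqrt2\rho\lambda(t_0)$ in absolute value.

For the second term, use $\varphi$ as the independent variable, so that $dt=j\lambda\,d\varphi$. With $\Xi:=j\lambda^2\Gamma(X)$, $\varphi_0:=\varphi(t_0)$, and $\varphi_1:=\varphi(t)$,
$$Q:=\int_{t_0}^t\lambda\langle\Gamma(X),N\rangle\,ds=\int_{\varphi_0}^{\varphi_1}\langle\Xi,N\rangle\,d\varphi.$$
Shifting the interval of integration by $\pi$ changes this integral by at most $2\sqrt2\,\pi j\,g(\rho)\lambda(t_0)^2$. Adding the shifted and unshifted integrals, and using the sign change of $N$, gives
$$2|Q|\le\sqrt2\int_{\varphi_0}^{\varphi_1}|\Xi(\varphi)-\Xi(\varphi+\pi)|\,d\varphi+2\sqrt2\,\pi j\,g(\rho)\lambda(t_0)^2.$$

The half turn starting at $\varphi$ lasts at most $\pi j\lambda(\varphi)$. Also, $\varpi(ks)\le(1+k)\varpi(s)$ for $k\ge0$, since balls are convex. Therefore
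$$|\Xi(\varphi)-\Xi(\varphi+\pi)|\le j(1+\pi jL)\lambda(\varphi)^2\varpi(\lambda(\varphi))+j\,g(\rho)\big(\lambda(\varphi)^2-\lambda(\varphi+\pi)^2\big).$$
The last term integrates to at most $\pi j\,g(\rho)\lambda(t_0)^2$. Hence
$$\sqrt2\,|Q|\le(1+\pi jL)\int_{t_0}^\infty\lambda\varpi(\lambda)\,ds+3\pi j\,g(\rho)\lambda(t_0)^2.$$

Both contributions in (22) thus tend to zero as $t_0\to\infty$, uniformly in $t\ge t_0$. For $t_0$ large, it follows that $P(t)\ge\rho|\bar v|/2$ for all $t\ge t_0$. Since $\lambda\langle X,N\rangle\to0$, we conclude that $\liminf_{t\to\infty}|y(t)|\ge\rho/2$. ∎
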